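# The MAP partition of uniform planar data in the Normal-inverse-Gamma mixture model and the Apollonian exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum a posteriori (MAP) partition in the Dirichlet Process mixture of Normals with the Normal-inverse-Gamma prior of Rajkowski and Noble, where the component covariance matrix is known up to a scaling factor. The hyperparameters are fixed. The data are $n$ independent uniform points in a bounded planar Lipschitz domain which is not an ellipse of the shape prescribed by the model. We prove that almost surely the MAP partition has $n^{\delta/4+o(1)}$ clusters, where $\delta=1.3056\ldots$ is the Hausdorff dimension of the Apollonian gasket. The exponent depends neither on the domain nor on the hyperparameters. The proof relates MAP partitions to disc packings and uses a comparison principle for the heat equation in hyperbolic space.

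## 1 Introduction

The MAP partition is a standard point estimate in Bayesian cluster analysis. For Normal components with a known covariance matrix, Rajkowski (2019) described its behaviour in large samples. If the data have a density with bounded support, the number of clusters stays bounded, and the partition approaches the set of finite partitions that maximise an explicit functional. The number of clusters is, however, very sensitive to the assumed covariance.

Rajkowski and Noble (2019) showed that in conjugate exponential families the MAP clusters are linearly separated in the sufficient statistic. They also proposed the Normal-inverse-Gamma prior, which lets every cluster learn its own scale, as a possible cure for this sensitivity. They suggested that separability should lead to an analogous limit theory for this prior.

For fixed partitions and unknown covariances, the leading term of the log-posterior was found by Noble and Rajkowski (2019). Functionals of the same kind underlie the cross-entropy clustering of Tabor and Spurek (2014). The number of clusters in a *draw* from the posterior has been studied by Miller and Harrison (2014), Cai, Campbell and Broderick (2021) and Ascolani (2026). None of these results gives the growth of the MAP partition when the scale is unknown.

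We determine this growth for the Normal-inverse-Gamma prior and uniform data in the plane. For a sample from a square, for example, the number of clusters is $n^{0.3264\ldots+o(1)}$. The exponent is one quarter of the dimension of the Apollonian gasket.

Here is an informal explanation. The leading term of the log-posterior rewards round clusters and is indifferent to their size, so it favours filling the domain with disjoint discs. The prior charges about $r^{-2}$ for a cluster of radius $r$, while an unfilled gap of that size costs about $nr^2$. The filling therefore stops at $r\approx n^{-1/4}$, and the posterior favours packings that reach this resolution with as few discs as possible.

To identify the exponent we need to know that no disc packing beats the Apollonian one. This question goes back to the work of Melzak (1966) and Larman (1967), who proved the lower bound $1.03$ for the dimension of the residual set. We know no reference for the sharp statement that we need, so we prove it in full.

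## 2 Formal statement of the result

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_I=(x_i)_{i\in I}$ and $t^\pm=\max(\pm t,0)$. The symbol $|\cdot|$ denotes cardinality, area or Euclidean norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1 The model and the MAP partition

Fix $\alpha,\beta_0>0$, $\mu_0\in\mathbb R^2$ and positive definite $2\times2$ matrices $\Psi_0,\Sigma_0$. The Normal-inverse-Gamma prior $\pi$ and the component density $g_{\mu,\lambda}$ are given by
$$
\lambda\sim\mathcal G^{-1}(\beta_0+1,\beta_0),\qquad \mu\mid\lambda\sim\mathcal N(\mu_0,\lambda\Psi_0),\qquad x\mid\mu,\lambda\sim\mathcal N(\mu,\lambda\Sigma_0).
$$
Let $f(x_I)=\int\prod_{i\in I}g_{\mu,\lambda}(x_i)\,d\pi$. The prior on partitions is the Chinese Restaurant Process with parameter $\alpha$. Thus a *MAP partition* is a partition $\hat{\mathcal I}_n$ of $[n]$ that maximises
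$$
\prod_{I\in\mathcal I}\alpha\,(|I|-1)!\,f(x_I).
$$
After a linear change of coordinates, $\Sigma_0$ is the identity matrix. We assume this throughout, so the ellipses of the model are discs.

### 2.2 The Apollonian exponent

A *packing* of an open subset of the plane or sphere is a family of disjoint open discs contained in it. The packing is *complete* if it covers almost all of the set.

The Apollonian packing of the sphere starts from four mutually tangent discs and repeatedly inscribes a disc in every triangular gap. It is complete. The sum of the $s$-th powers of its radii is finite for $s>\delta$ and infinite for $s<\delta$, where $\delta$ is the Hausdorff dimension of the uncovered set, and $1.3<\delta<1.32$ (Boyd, 1973a,b). Numerically, $\delta=1.3056\ldots$ (McMullen, 1998).

### 2.3 Main result

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary which is not a disc. Let $x_1,x_2,\dots$ be independent and uniform on $\Omega$. Almost surely, every sequence of MAP partitions has the following properties.*

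*(a) $|\hat{\mathcal I}_n|=n^{\delta/4+o(1)}$.*

*(b) For large $n$ every cluster has at least $c\sqrt n$ elements. For each $\varepsilon>0$, the proportion of clusters with more than $n^{1/2+\varepsilon}$ elements tends to zero, while the $\lceil n^\varepsilon\rceil$ largest clusters contain all but $o(n)$ observations.*

*(c) There are discs $B_I$, possibly empty, such that*
$$
\sum_{I\in\hat{\mathcal I}_n}\big|I\,\triangle\,\{i\le n:x_i\in B_I\}\big|\le n^{3/4+\delta/8+o(1)}=o(n).
$$

The geometric ingredient is the following.

**Theorem 2.2.** *Let $\mathcal D$ be a complete packing of the sphere by at least three discs, with angular radii $\theta_D$. Then $\sum_{D\in\mathcal D}\theta_D^s=\infty$ for every $s<\delta$.*

Both theorems are proved in Section 4.

## 3 Discussion

For the data of Theorem 2.1, the fixed-covariance model produces a bounded number of clusters whatever covariance is assumed. Letting the scale be learned makes this number grow polynomially, and no fixed choice of hyperparameters changes the exponent. In particular, the reduction to partitions with boundedly many cells used by Rajkowski (2019) does not carry over.

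The uniform distribution is a common reference for data without clusters. A MAP partition with many clusters, of sizes ranging from $\sqrt n$ to $n^{1-o(1)}$, is therefore not in itself evidence of structure on many scales.

We do not prove that the partition converges to any particular packing. Non-uniform densities, higher dimensions and the Normal-inverse-Wishart prior are not covered.

## 4 Proofs

### 4.1 Proof of Theorem 2.2

Three classical ideas enter the argument. The coordinates come from the spherical Descartes theorem (see Lagarias, Mallows and Wilks, 2002). The link between exponents and heat decay is that of Sullivan (1987). Comparison through the signs of mixed derivatives is in the spirit of Slepian (1962).

Let $\mathbb H$ be hyperbolic 3-space in the hyperboloid model, with the sphere as its boundary. For a disc $D$ put $y_D(x)=\cot\theta$, where $\theta$ is the angular radius of $D$ seen from $x$. In polar coordinates $(\rho,\omega)$ about a point from which $D$ has radius $\theta$,
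$$
y_D=\frac{\cosh\rho\cos\theta-\sinh\rho\cos\varphi}{\sin\theta},\tag{4.1}
$$
where $\varphi$ is the angle between $\omega$ and the centre of $D$. So $y_D$ is a linear form of Lorentz square $\langle y_D,y_D\rangle=1$. Disjoint discs satisfy $\langle y_D,y_{D'}\rangle\le-1$, with equality for tangent ones.

Linear forms restricted to $\mathbb H$ satisfy
$$
\Delta l=3l,\qquad \nabla l\cdot\nabla l'=ll'+\langle l,l'\rangle.\tag{4.2}
$$
Hence, for $p=l_1\cdots l_N$,
$$
\Delta p=N(N+2)\,p+p\sum_{a\ne b}\frac{\langle l_a,l_b\rangle}{l_al_b}.\tag{4.3}
$$

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a packing $\mathcal D$ let
$$
u_{\mathcal D}(\tau,\cdot)=e^{\tau\Delta}\Big(1-\sum_{D\in\mathcal D}\chi(y_D)\Big).
$$
The half-spaces $\{y_D<0\}$ are disjoint, so $0\le u_{\mathcal D}\le1$. We write $u$ for this function when the packing is Apollonian.

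#### 4.1.1 Signs of derivatives in the Apollonian case

The forms $y_1,\dots,y_4$ of the four initial discs are linear coordinates. Put
$$
Y=\sum y_i,\qquad w_i=Y-2y_i,\qquad q(y)=Y^2-2\sum y_i^2 .
$$
Then $\mathbb H=\{q=4,\ Y>0\}$, and $Y=2\sqrt2\cosh\operatorname{dist}(o,\cdot)$, where $o$ is the point with equal coordinates. Moreover
$$
\langle w_i,y_j\rangle=-4\cdot\mathbf 1_{i=j},\quad \langle w_i,w_j\rangle=8\cdot\mathbf 1_{i=j}-4,\quad\langle w_i,Y\rangle=-4,\quad\langle Y,Y\rangle=-8 .
$$
For $i\neq j$ the form $w_i+w_j$ is null and positive, so $w_i+w_j\ge c/Y$. In particular the *walls* $\{w_i=0\}$ are disjoint.

The packing, and hence $u$, is invariant under permutations of coordinates and under the reflections $y_i\mapsto y_i+2w_i$ in the walls. Let $P=\{w_1,\dots,w_4\ge0\}$. On the wall $w_i=0$, the vector $\partial_i$ is tangent to $\mathbb H$ and is an outward normal to $P$. The half-space of each non-initial disc lies in some $\{w_i<0\}$, so
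$$
u(0,\cdot)=1-\sum_{i\le4}\chi(y_i)\quad\text{on }P.
$$

Let $Q=y_1y_2+y_1y_3+y_2y_3$. Then $q=4Q-w_4^2$. Since $u$ is even in $w_4$, Whitney's theorem on even functions gives $u=F(\tau,y_1,y_2,y_3)$, with $F$ smooth on $\{Q\ge1\}$ up to the boundary. Subscripts on $F$ denote derivatives in these three variables.

The fields $X_{ij}=w_j\partial_i-w_i\partial_j$ preserve $q$, so they commute with $\Delta$. The function $X_{ij}u$ is odd in $w_j$. Thus $T_{ij}=X_{ij}u/w_j$ is smooth and even in $w_j$. It vanishes on $\{y_i=y_j\}$, and $T_{i4}=F_i$.

Repeated application of the $X_{ij}$ to $u(0,\cdot)$ gives functions bounded by powers of $Y$. The heat flow preserves such bounds on bounded time intervals. Dividing a function that is odd in $w_j$ by $w_j$ preserves them too. Hence all derivatives used below grow at most like a fixed power of $Y$.

**Lemma 4.1.** *$T_{ij}\ge0$ on $P\cap\{y_i\le y_j\}$.*

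*Proof.* At $\tau=0$ we have $T_{ij}=-\chi'(y_i)\ge0$ there, since $y_j>0$. Let
$$
b_{ij}=\epsilon(w_i+w_j)^2Y^m,\qquad \epsilon=\epsilon_0e^{C\tau}.
$$
Choose $m$ so large that $b_{ij}$ dominates $|T_{ij}|$ at infinity. By (4.3), $(\partial_\tau-\Delta)(w_jb_{ij})>0$ inside $P$ if $C$ is large.

Suppose that some $T_{ij}+b_{ij}$ vanishes in its region, and consider the first time at which this happens. The point is not interior, because $w_jT_{ij}$ solves the heat equation. It does not satisfy $y_i=y_j$, where $T_{ij}=0$. So it lies on a wall, and the outward derivative of $T_{ij}+b_{ij}$ is nonpositive there.

The wall $w_i=0$ does not meet the region. On $w_j=0$ we have $\partial_jT_{ij}=0$ and $\partial_jb_{ij}>0$. For the remaining walls we may take $(i,j)=(2,3)$ and $w_4=0$. Here $T_{23}=F_2-(w_2/w_3)F_3$ and $F_3=T_{34}\ge-\epsilon w_3^2Y^m$. Therefore
$$
\partial_4T_{23}=\frac{w_2-w_3}{w_3^2}F_3\ge-\epsilon(w_2-w_3)Y^m,\qquad \partial_4b_{23}\ge4\epsilon(w_2+w_3)Y^m .
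$$
In every case the outward derivative is positive, a contradiction. Now let $\epsilon_0\to0$. ∎

**Lemma 4.2.** *Let $P_4=P\cap\{y_4=\max_iy_i\}$. Then $F_{12},F_{13},F_{23}\le0$ on $P_4$, and*
$$
V:=F_{12}-\frac{w_2}{w_3}F_{13}\le0\quad\text{on }P_4\cap\{y_2\le y_3\}.
$$

*Proof.* Let $E=\sum_{i\le3}y_i\partial_i$ in the coordinates $y_1,y_2,y_3$. By (4.2),
$$
\Delta=E^2+2E+\sum_{i,j\le3}\langle y_i,y_j\rangle\partial_i\partial_j .
$$
Differentiating the heat equation gives
$$
\partial_\tau F_1=(\Delta+2E+3)F_1,\qquad\partial_\tau F_{13}=(\Delta+4E+8)F_{13}.\tag{4.4}
$$
The first equation and (4.2) yield $(\partial_\tau-\Delta)(w_jF_1)=8F_{1j}$ for $j\le3$. Put
$$
U=w_3w_4V=X_{23}X_{14}u+(w_2-w_3)F_1 .
$$
Then
$$
(\partial_\tau-\Delta)U=8(F_{12}-F_{13})=8V+8\,\frac{w_2-w_3}{w_3}F_{13}.\tag{4.5}
$$
Let $\iota$ be the permutation $(12)(34)$. We have $U\circ\iota=X_{14}X_{23}u+(w_1-w_4)T_{23}$, which expands to
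$$
U\circ\iota=U-\frac{(w_1-w_4)(w_2-w_3)}{w_3}\,F_3 .\tag{4.6}
$$

Since $\sum w_i=2Y$ and $\sum w_i^2<2Y^2$, the two largest $w_i$ are at least $Y/6$ on $P$. Put $C_1=6^5$ and
$$
\beta=C_1(w_1+w_4)^2(w_3+w_4)^2Y^{m-4}.
$$
Take $m>16C_1$ so large that $\beta$ and $Y^m$ dominate $|F_{13}|$ and $|V|$ at infinity. Let $\epsilon=\epsilon_0e^{C\tau}$ with $C$ large. We show that $F_{13}<\epsilon\beta$ and $V<\epsilon Y^m$ in their regions. At $\tau=0$ both left sides vanish. Consider the first time at which equality occurs somewhere. At that time the weak inequalities, and their images under permutations of $1,2,3$, still hold.

*Equality for $F_{13}$.*

- In the interior, $EY=Y-4/w_4$ gives $E\beta\le m\beta$, and (4.3) gives $\Delta\beta\le m(m+2)\beta$. So (4.4) excludes equality.
- On $w_4=0$, the outward derivative of $F_{13}-\epsilon\beta$ is negative, which is impossible at a maximum.
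- On $y_3=y_4$ we have $F_3=0$. Decreasing $y_1$ with $y_2,y_3$ fixed leads into $P_4$, where $F_3\ge0$. So $F_{13}\le0$. The face $y_1=y_4$ is symmetric.
- On $y_2=y_4$ the preceding argument gives $F_{12}\le0$. The bound on $V$, with $2$ and $3$ exchanged, gives $F_{13}\le\epsilon Y^m$. This is less than $\epsilon\beta$, since here $w_1,w_3\ge Y/6$.

*Equality for $V$.*

- On $y_2=y_3$, $V=0$ by symmetry.
- On $y_1=y_4$, $V=X_{23}F_1/w_3=0$, since $X_{23}$ is tangent to this face and $F_1$ vanishes on it.
- On $w_4=0$, we have $\partial_4V=(w_2-w_3)F_{13}/w_3^2\le8C_1\epsilon Y^{m-1}<\partial_4(\epsilon Y^m)$, which excludes a maximum.

In the remaining cases the point is a local maximum of $U-\epsilon w_3w_4Y^m$ in $\mathbb H$. This needs checking only on the face $y_3=y_4>y_1,y_2$. Just beyond that face $F_3\le0$ by Lemma 4.1, and $\iota$ maps back into the region. So (4.6) gives $U\le U\circ\iota\le\epsilon w_3w_4Y^m$ there.

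At such a maximum $(\partial_\tau-\Delta)(U-\epsilon w_3w_4Y^m)\ge0$. However, (4.5) and (4.3) give
$$
(\partial_\tau-\Delta)U\le8\epsilon Y^m+128C_1\epsilon(w_3+w_4)Y^{m-1},
$$
$$
(\partial_\tau-\Delta)(\epsilon w_3w_4Y^m)\ge8\epsilon Y^m+8m\epsilon(w_3+w_4)Y^{m-1}.
$$
This is a contradiction. Let $\epsilon_0\to0$ and use symmetry. ∎

#### 4.1.2 Comparison with an arbitrary packing

**Lemma 4.3.** *Let $\mathcal D$ be a packing of the sphere by at least three discs. For each $x\in\mathbb H$ there is $x^*\in\mathbb H$ such that $u_{\mathcal D}(\tau,x)\ge u(\tau,x^*)$ for all $\tau\ge0$.*

*Proof.* Let $z_1\le z_2\le\cdots$ be the numbers $y_D(x)$. Locally in $x$, only finitely many lie below any given level. Any two have a positive sum, because the two angular radii add up to less than $\pi$. For $p_i\ge0$, (4.2) gives
$$
0\le\Big|\nabla\sum p_iz_i\Big|^2\le\Big(\sum p_iz_i\Big)^2+2\sum p_i^2-\Big(\sum p_i\Big)^2.\tag{4.7}
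$$
The choice $p=(z_2+z_3,z_1+z_3,z_1+z_2)$ shows that $Q(z)\notin(0,1)$. Shrinking the third disc increases $Q(z)$ continuously to infinity. Hence $Q(z)\ge1$.

Consider $y(a)=(z_1\wedge a,z_2\wedge a,z_3\wedge a,a)$ for $z_1^-\le a\le z_1+z_2+z_3$. Along this path all $w_i$ are nonnegative, and $q$ increases strictly from a nonpositive value to $4Q(z)\ge4$. Let $a>0$ be the value at which $q=4$, and put $x^*=y(a)\in P_4$. It depends continuously on $x$.

Call $D$ *active* at $x$ if $y_D(x)<a$. At most three discs are active. Indeed, if $z_4<a$, then after shrinking the fourth disc we would have $0<q(z_1,\dots,z_4)<4$ and all $w_i(z)\ge0$. But (4.7) with $p=w(z)$ says that $q^2-4q\ge0$.

Let $v(\tau,x)=u(\tau,x^*)$. Then $v(0,\cdot)=u_{\mathcal D}(0,\cdot)$. Where exactly $k$ discs are active, $v=F^{(k)}(\tau,z_1,\dots,z_k)$. Here $F^{(k)}$ is the restriction of $u$ to $N_k=\{y_{k+1}=\dots=y_4\}$, written as a smooth function of $y_1,\dots,y_k$.

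Since $F_i=0$ on $\{y_i=y_4\}$, the gradient of this expression is $\sum_{i\le k}F_i(x^*)\nabla z_i$, and it stays continuous when the active set changes. So $v$ and this gradient are locally continuous selections of finitely many smooth functions. It follows that $v$ is locally $C^{1,1}$, and its Laplacian may be computed almost everywhere from these expressions.

Put $\tilde u=F^{(k)}(\tau,y_1,\dots,y_k)$ near $x^*$. By (4.2),
$$
\Delta v(x)=\Delta\tilde u(x^*)+\sum_{i\ne j\le k}F^{(k)}_{ij}\big(\langle z_i,z_j\rangle+1\big).
$$
The sum is nonnegative. For $k=3$ this is Lemma 4.2. For $k=2$ it follows from the same lemma and
$$
F^{(2)}_{12}=F_{12}-\frac{w_2}{2w_3}F_{13}=\frac{F_{12}+V}{2}.
$$

Next, $\Delta\tilde u(x^*)\ge\Delta u(x^*)$. For $k=3$ the two functions coincide. For $k\le2$, the difference $u-\tilde u$ vanishes on $N_k$, and by symmetry so does its gradient. Along the flow line of $X_{ij}$ through $x^*$, with $i,j>k$, the function $\tilde u$ is constant and $u$ has a local maximum at $x^*$, by Lemma 4.1. The trace of the Hessian of $u-\tilde u$ on the normal space of $N_k$ is a positive multiple of the sum of its values in these directions $\partial_i-\partial_j$. This trace is therefore nonpositive.

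We have shown that $\partial_\tau v\le\Delta v$. Since $v$ is bounded, the maximum principle on $\mathbb H$ gives $v\le u_{\mathcal D}$. ∎

*Proof of Theorem 2.2.* We may assume $1<s<\delta$. The operator $\int_0^\infty e^{s(2-s)\tau}e^{\tau\Delta}d\tau$ has the kernel
$$
G_s(\rho)=\frac{e^{-(s-1)\rho}}{4\pi\sinh\rho}.\tag{4.8}
$$
In polar coordinates about $x$, therefore,
$$
\Theta_{\mathcal D}(x):=\int_0^\infty e^{s(2-s)\tau}u_{\mathcal D}(\tau,x)\,d\tau=\frac1{4\pi}\iint e^{-(s-1)\rho}\sinh\rho\;u_{\mathcal D}(0,\rho,\omega)\,d\rho\,d\omega .
$$
Whether this is finite does not depend on $x$.

For the Apollonian packing take $x=o$, from which all radii are below $\pi/2$. By (4.1), $u(0,\rho,\omega)=1$ whenever $\omega\in D$ and $e^\rho\le\cot(\theta_D/2)$. So every small disc contributes at least $c\theta_D^s$, and the integral diverges. By Lemma 4.3, $\Theta_{\mathcal D}=\infty$.

Now let $\omega\in D\in\mathcal D$ be at distance $t$ from $\partial D$. By (4.1), $y_D\le e^{-\rho}/t-\frac t2\sinh\rho$. So $u_{\mathcal D}(0,\rho,\omega)=0$ once $e^\rho\ge10/t$. As $\mathcal D$ is complete and $s>1$,
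$$
\infty=\Theta_{\mathcal D}\le C\sum_D\int_Dt(\omega)^{s-2}d\omega\le C\sum_D\theta_D^s.\qquad∎
$$

### 4.2 Proof of Theorem 2.1

Put
$$
\nu=n/|\Omega|,\qquad L=\ln n,\qquad h=n^{-1/4},\qquad \ell=(L\sqrt n)^{-1/3}.
$$
By the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) and the Borel–Cantelli lemma, almost surely for large $n$ every disc or square $A$ satisfies
$$
\Big|\,|\{i\le n:x_i\in A\}|-\nu|A\cap\Omega|\,\Big|\le C\big(\sqrt{n|A|L}+L\big).\tag{4.9}
$$
From now on the argument is deterministic and $n$ is large.

Fix $\eta\in(0,1/200)$ with $1.3<\delta-\eta$ and $\delta+\eta<1.32$, and put
$$
s=\delta-\eta,\qquad s_1=\delta-\eta/2,\qquad s_2=\delta+\eta,\qquad K=n^\eta .
$$
Constants may depend on $\eta$.

#### 4.2.1 Clusters and discs

A MAP partition minimises $\sum_I\Phi(I)$, where
$$
\Phi(I)=-\ln\big(\alpha(|I|-1)!f(x_I)\big)-|I|(2-\ln2\nu).
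$$
The first assertion below is a quantitative form of the convexity behind the separation theorem of Rajkowski and Noble.

**Lemma 4.4.** *To each nonempty $I\subset[n]$, with $k=|I|$, one can attach a number $c_I$ and a function*
$$
\gamma_I(x)=a_I-\frac{|x-z_I|^2}{2\sigma_I^2}
$$
*such that, for every nonempty $J\subset[n]$,*
$$
\Phi(J)\le c_I-\sum_{j\in J}\gamma_I(x_j),\quad\text{with equality for }J=I.\tag{4.10}
$$
*Moreover $ch\le\sigma_I\le C$, $a_I\le C$, and*
$$
a_I=2+\ln\frac{k}{4\pi\nu\sigma_I^2}+O(1/k),\qquad c_I=k+p_I\sigma_I^{-2}+O(\ln2k),\quad\beta_0\le p_I\le C.\tag{4.11}
$$
*If $I$ consists of all observations in a disc of radius $r\ge h$ contained in $\Omega$, then $\Phi(I)\le C(r^{-2}+\ell^{-3}r)$. If $x_I$ lies in a square of side $h$, then $\Phi(I)\le Ch^{-2}$.*

*Proof.* Let
$$
b=\beta_0+\tfrac12\min_\mu\Big(\sum_{i\in I}|x_i-\mu|^2+(\mu-\mu_0)^\top\Psi_0^{-1}(\mu-\mu_0)\Big).
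$$
Let $z_I$ be the minimiser and $\sigma_I^2=b/(k+\beta_0+1)$. Under the posterior $\pi_I$ given $x_I$,
$$
\lambda\sim\mathcal G^{-1}(k+\beta_0+1,b),\qquad \mu\mid\lambda\sim\mathcal N\big(z_I,\lambda(\Psi_0^{-1}+k\,\mathrm{Id})^{-1}\big).
$$
With $\psi$ the digamma function, put
$$
\gamma_I(x)=\mathbb E_{\pi_I}\ln g_{\mu,\lambda}(x)+\psi(k)+2-\ln2\nu,\qquad c_I=\mathrm{KL}(\pi_I\|\pi)+k\psi(k)-\ln\big(\alpha(k-1)!\big).
$$
Jensen's inequality and the convexity of $\ln\Gamma$ give (4.10). Stirling's formula and $\beta_0\le b\le Ck$ give (4.11), with $p_I=\beta_0+\frac12(z_I-\mu_0)^\top\Psi_0^{-1}(z_I-\mu_0)$.

Since $\sum_I|x_i-z_I|^2\le2b$, at least half of the points lie within $C\sigma_I$ of $z_I$. By (4.9), $k\le C(n\sigma_I^2+L)$. Together with $\sigma_I^2\ge c/k$ this gives $k\le Cn\sigma_I^2$, and hence $\sigma_I\ge ch$ and $a_I\le C$.

The equality in (4.10) gives
$$
\Phi(I)\le k\ln(4\pi\nu\sigma_I^2/k)+C(\sigma_I^{-2}+L).
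$$
For a disc, (4.9) gives $k=\pi\nu r^2(1+O(\zeta))$ and $cr^2\le\sigma_I^2\le\frac{r^2}4(1+C\zeta)+C/k$, where $\zeta=(L/nr^2)^{1/2}$. For a square, $k\le C\sqrt n$ and $\sigma_I^2\le C/k$. Substitution proves the last two claims. ∎

From now on, clusters are the elements of $\hat{\mathcal I}_n$. Put $\gamma_*=\max_I\gamma_I$ and $B_I=\{\gamma_I>0\}$.

**Lemma 4.5.** *Every cluster satisfies $|a_I|\le C$, $|I|\asymp n\sigma_I^2$, $c_I>0$, and $\gamma_I(x_i)=\gamma_*(x_i)$ for $i\in I$. For a suitable constant $C$, the disc with centre $z_I$ and radius $C\sigma_I$ contains $x_I$ and $\{\gamma_I\ge-1\}$.*

*Proof.* When observations are moved, (4.10) bounds the new cost of each old cluster. For a cluster that becomes empty the bound is wrong by at most a constant, since $c_I\ge-C$.

Given $i$, choose a disc of radius $h$ in $\Omega$ within distance $Ch$ of $x_i$. It contains at least $ch^{-2}$ observations, and making them a new cluster costs at most $Ch^{-2}$. By optimality, one of them, $x_j$, belongs to a cluster $J$ with $\gamma_J(x_j)\ge-C$. As $a_J\le C$ and $\sigma_J\ge ch$, also $\gamma_J(x_i)\ge-C$. Comparing with the move of $i$ into $J$, we see that its own cluster has $\gamma_I(x_i)\ge-C$.

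Hence $a_I\ge-C$ and $|x_i-z_I|\le C\sigma_I$. By (4.11), $|I|\asymp n\sigma_I^2\ge c\sqrt n$ and $c_I>0$. Moving a single observation now empties no cluster, so $\gamma_I(x_i)=\gamma_*(x_i)$. ∎

We call the disc in Lemma 4.5 the *halo* of $I$. A dyadic square $S$ of side $\rho=\rho_S$ is *occupied* if it contains $z_I$ for a cluster with $\rho\le\sigma_I<2\rho$. By Lemma 4.5 and (4.9), at most $C$ clusters occupy the same square. The central quantity is
$$
W=\sum_{S\text{ occupied}}\rho_S^s\asymp\sum_I\sigma_I^s .
$$

Call $I$ *regular* if $1\le a_I\le3$. In that case $B_I$ has radius $\asymp\sigma_I$ and
$$
|\gamma_I(x)|\ge c\operatorname{dist}(x,\partial B_I)/\sigma_I.\tag{4.12}
$$
The reverse inequality, with another constant, holds within distance $C\sigma_I$ of $z_I$.

Put $e_I=c_I-\sum_{i\le n}\gamma_I^+(x_i)$. We have $\int_{\mathbb R^2}\gamma_I^+=\pi\sigma_I^2(a_I^+)^2$. Applying (4.9) to the level sets of $\gamma_I$ and using (4.11), we get
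$$
e_I\ge\pi\nu\sigma_I^2\big(4e^{a_I-2}-(a_I^+)^2\big)+\nu\int_{\Omega^c}\gamma_I^++\beta_0\sigma_I^{-2}-C\ell^{-3}\sigma_I .
$$
The bracket is nonnegative and vanishes only at $a_I=2$. Distinguishing $\sigma_I\le c\ell$ from $\sigma_I>c\ell$, we obtain
$$
e_I\ge c\sigma_I^{-2}+cn\sigma_I^2\mathbf 1_{I\text{ irregular}}+\nu\int_{\Omega^c}\gamma_I^+-C\ell^{-2-s}\sigma_I^s.\tag{4.13}
$$

#### 4.2.2 Competing partitions

For a bounded open set $Z$, let $M(Z)$ be the sum of the $s_2$-th powers of the sides of the maximal dyadic squares in $Z$. Let $N_Z(t)$ be the number of squares of the grid of mesh $t$ that meet $\partial Z$. At most $CN_Z(t)$ maximal squares have side $t$.

**Lemma 4.6.** *Let $Z\subset\Omega$ be open and $h\le\varepsilon\le\ell$. There are finitely many disjoint discs in $Z$ whose observations form clusters of total cost at most $C\varepsilon^{-2-s_2}M(Z)$, and such that the rest of $Z$ meets at most $C\varepsilon^{-s_2}M(Z)+N_Z(\varepsilon)$ grid squares of side $\varepsilon$.*

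*Proof.* We first construct a complete packing of the unit square with $\sum r^{s_2}<\infty$. Take the hexagonal packing of the plane by discs of radius $t$, and fill its gaps in the Apollonian way. Keep the discs inside the square; for them $\sum r^{s_2}<\infty$.

At most $C/r$ discs with radii in $[r,2r)$ meet the boundary of the square, so these discs have $\sum r^{s_2}\le Ct^{s_2-1}$. The part of each of them inside the square is convex, and so has $M\le Cr^{s_2}$. For small $t$ the leftover therefore consists, up to a null set, of squares whose sides have $s_2$-th powers summing to at most $1/2$. Iterating in these squares gives the packing.

Copying it into the maximal squares gives a complete packing of $Z$ with $\sum r^{s_2}\le CM(Z)$. Keep the discs with $r\ge\varepsilon$. By Lemma 4.4, each costs at most $C\varepsilon^{-2}(r/\varepsilon)^{s_2}$.

A grid square that meets the rest of $Z$ either meets $\partial Z$, or meets the boundary of a kept disc, or is almost covered by discarded discs. The last two kinds number at most
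$$
C\sum_{r\ge\varepsilon}r/\varepsilon+C\sum_{r<\varepsilon}(r/\varepsilon)^2\le C\varepsilon^{-s_2}M(Z).\qquad∎
$$

Apply the lemma to $Z=\Omega$ and $\varepsilon=h$, and form one cluster from the leftover observations in each grid square. This shows that $\sum_I\Phi(I)\le Ch^{-2-s_2}$. On the other hand,
$$
\sum_I\Phi(I)=\sum_Ie_I+\sum_i\xi(x_i),\qquad \xi=\sum_I\gamma_I^+-\gamma_*\ge0 .
$$
The function $\xi$ measures gaps and overlaps between the discs $B_I$. Define
$$
\mathcal E=\sum_i\xi(x_i)+\sum_{I\text{ irregular}}n\sigma_I^2+\nu\sum_I\int_{\Omega^c}\gamma_I^+ .
$$
From (4.13) and $h^{s-s_2}\le K$ we get
$$
h^{2+s}\mathcal E\le C\big(K+Ln^{-1/4}W\big).\tag{4.14}
$$

#### 4.2.3 Good and bad squares

Fix a large constant $m$. For an occupied square $S$ of side $\rho$, let $mS$ be the concentric square of side $m\rho$. A cluster is *large* for $S$ if $\sigma_I\ge K\rho$. Put
$$
\theta_S=1\wedge\min_{I\text{ large}}\ \min_{mS}|\gamma_I|,\qquad \xi_S=\max\Big\{\gamma_*^-,\ \max_{J\text{ not large},\ I\ne J}\gamma_I\wedge\gamma_J\Big\}\le\xi .
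$$
Assign to $S$ the first of the following types that applies.

1. $mS\not\subset\Omega$.
2. $\operatorname{dist}(mS,\partial B_I)\le\rho(\sigma_I/\rho)^{1/10}$ for some large $I$.
3. $mS$ meets the halo of an irregular cluster with $\sigma_I\ge\rho/K$.
4. $\sum_{x_i\in mS}\xi_S(x_i)\ge K^{-2}\theta_Sn\rho^2$ and $\theta_S\ge K^{-30}$.
5. $\sum_{x_i\in mS}\xi_S(x_i)\ge K^{-2}\theta_Sn\rho^2$ and $\theta_S<K^{-30}$.

Squares of these types are *bad*. The other occupied squares are *good*, and they have $\theta_S>0$.

For squares with centres $p,p'$ and sides $\rho,\rho'$, let
$$
\kappa(S,S')=\frac{\rho\rho'}{|p-p'|^2+\rho^2+\rho'^2}.
$$

**Lemma 4.7.** *One can choose $m$ so that, for large $n$,*
$$
\sum_{S\text{ occupied}}\omega(S)\le2\sum_{S\text{ bad}}\omega(S),
$$
*both for $\omega(S)=\rho_S^s$ and for $\omega(S)=\kappa(S_0,S)^s$, where $S_0$ is any dyadic square.*

*Proof.* We have $\kappa=1/(2\cosh d)$, where $d$ is the hyperbolic distance between $(p,\rho)$ and $(p',\rho')$ in the upper half-space. These points are uniformly separated. The kernels (4.8) satisfy $G_s(d)\ge ce^{-sd}$, and by the resolvent identity $G_s*G_{s_1}=C(G_s-G_{s_1})\le Ce^{-sd}$. Hence
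$$
\sum_{S\text{ dyadic}}\omega(S)\kappa(S,S')^{s_1}\le C_0\,\omega(S')
$$
for the second weight. For the first it follows by letting $S_0$ grow. So it suffices to find $m$ such that, for large $n$, every good $S$ satisfies
$$
\sum_{S'\text{ occupied}}\kappa(S,S')^{s_1}\ge2C_0.\tag{4.15}
$$

Suppose that (4.15) fails for a sequence of good squares with $m,n\to\infty$. Rescale each of them to the unit square at the origin, and give every observation mass $1/(\nu\rho^2)$. By (4.9) these measures converge vaguely to Lebesgue measure. The integral of $\xi_S$ over $mS$ is at most $C\theta_S/K^2$.

The cluster occupying $S$ is regular, so its function $\gamma_J$ is at least $1/2$ on a disc of fixed size. A large cluster therefore cannot have $\gamma_I\ge\theta_S$ on $mS$. Thus all large clusters have $\gamma_I\le-\theta_S$ there.

By (4.12), two of the other discs $B_I$ cannot both contain a given disc for large $n$, since this would contribute at least $c/K$ to the integral. So for each $t>0$ only boundedly many $B_I$ with $\sigma_I\ge t$ meet a given bounded set. Along a subsequence we obtain a family $\mathcal D$ of disjoint limiting discs and half-planes, which includes a bounded disc.

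This family covers almost all of the plane. To see this, fix a ball $B$. Since (4.15) fails, the halos that meet $B$ and have $\sigma_I<t$ carry mass at most $C\sum\sigma_I^2\le C_Bt^{2-s_1}$. Take a point of $B$ outside these halos and at distance at least $t'\in(0,1)$ from the other discs $B_I$. By (4.12), $\gamma_*\le-ct'\theta_S/K$ at that point. The mass of all such points therefore tends to zero. Now let $t'\to0$ and then $t\to0$.

Under stereographic projection, $\mathcal D$ becomes a complete packing of the sphere by at least three discs. By Theorem 2.2, $\sum\theta_D^{s_1}=\infty$.

Consider the half-planes and the discs with centre $z$ and radius $r>(1+|z|)/2$. Boundedly many of them lie at distance at most $1$, or at distance about $2^j$, from the origin, and the latter have $\theta_D\le C2^{-j}$. They contribute a finite amount to the sum. Every other disc has $\theta_D\le Cr/(1+|z|^2)\le C\kappa(S,S')$, where $S'$ is the square occupied by the corresponding cluster. By Fatou's lemma the left side of (4.15) tends to infinity, a contradiction. ∎

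Let $W_j$ be the sum of $\rho_S^s$ over the squares of type $j$.

**Lemma 4.8.** *We have $W_1\le C$ and $W_2+W_5=o(W)$. The squares of types 3 and 4 with a given side $\rho$ contribute at most*
$$
CK^{32}(h/\rho)^{2-s}\big(K+Ln^{-1/4}W\big).\tag{4.16}
$$

*Proof.* At most $C/\rho$ squares of side $\rho$ have type 1, and $s>1$. A cluster $I$ is responsible for at most $C(\sigma_I/\rho)^{1.1}$ squares of type 2 and side $\rho\le\sigma_I/K$, so $W_2\le CK^{-1/5}W$. The squares of types 3 and 4 and side $\rho$ number at most $CK^{32}\mathcal E/(n\rho^2)$, so (4.16) follows from (4.14).

Type 5 occurs near the boundary of a large cluster, where gaps are cheap. It requires a local competitor.

*Step 1: grouping the squares.* Let $S$ have type 5 and side $\rho$. Let $I$ attain $\theta_S$; it is regular. Put $d=\operatorname{dist}(mS,\partial B_I)$. Then $d\asymp\theta_S\sigma_I$ and $d>\rho(\sigma_I/\rho)^{1/10}$. It follows that $\sigma_I/\rho\ge cK^{30}$ and $d\ge cK^3\rho$.

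Choose dyadic numbers $R$ and $\theta\asymp\theta_S$ such that $R\le\sigma_I<2R$ and $\gamma_I>-\theta$ within distance $d$ of $mS$. Then $\theta R\ge ch$, so there are at most $CL^3$ triples $(\rho,\theta,R)$. Fix one, and put $\varepsilon=h\theta^{-1/4}$. We have
$$
\theta n=\varepsilon^{-4},\qquad h\le\varepsilon\le Cn^{-3/16}<\ell,\qquad\varepsilon/R\le C\theta^{3/4}.
$$

Let $\mathcal A$ be the set of regular clusters with $R\le\sigma_I<2R$, and let $O=\bigcup_{I\in\mathcal A}\{\gamma_I>-\theta\}$. Let $\mathcal R$ be the set of clusters outside $\mathcal A$ whose halos lie in $O$. Put
$$
\tilde\gamma=\max_{I\notin\mathcal R}\gamma_I,\qquad Z=\Omega\cap O\cap\{\tilde\gamma<0\}.
$$
For each square $S$ with the fixed triple, $mS\subset O$. Every cluster that is not large and whose halo meets $mS$ belongs to $\mathcal R$.

*Step 2: the size of $Z$.* The set $Z$ lies in $|\mathcal A|$ annuli of width at most $C\theta R$, so $|Z|\le C|\mathcal A|\theta R^2$. We claim that
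$$
N_Z(t)\le CL|\mathcal A|R/t\qquad(t\le R).
$$
The parts of $\partial Z$ on $\partial O$, on $\partial\Omega$ and on the circles of $\mathcal A$ satisfy this bound. Any other relevant circle belongs to a cluster outside $\mathcal R$ whose halo meets $\partial O$. At a dyadic scale $\sigma\le R$ there are at most $C|\mathcal A|R/\sigma$ such clusters. For $\sigma\ge t$ each of their circles meets at most $C\sigma/t$ grid squares, and for $\sigma<t$ they all lie within $Ct$ of $\partial O$. At a scale $\sigma>R$, each disc forming $O$ meets boundedly many circles, each in at most $CR/t$ grid squares. There are at most $CL$ scales, which proves the claim.

Use the claim for maximal squares of side at most $\theta R$, and the area bound for the others. This gives $M(Z)\le CL|\mathcal A|R^{s_2}\theta^{s_2-1}$. Since $|\mathcal A|R^{s_2}\le CW$ and $(\varepsilon/R)^{s_2-1}\le C\theta^{1/5}$,
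$$
\varepsilon^{-s_2}M(Z)+N_Z(\varepsilon)\le CL\,\theta^{1/5}\varepsilon^{-s_2}W.\tag{4.17}
$$

*Step 3: the comparison.* Dissolve the clusters of $\mathcal R$. Form new clusters in $Z$ by Lemma 4.6, and send every other observation in $O$ to a cluster attaining $\tilde\gamma$. We have $\tilde\gamma>-\theta$ on $O$, and a grid square of side $\varepsilon$ holds at most $Cn\varepsilon^2$ observations. So optimality, (4.10) and (4.17) give
$$
\sum_{J\in\mathcal R}e_J+\sum_{x_i\in O}\Big(\sum_{J\in\mathcal R}\gamma_J^++\tilde\gamma^+-\gamma_*\Big)(x_i)\le CL\,\theta^{1/5}\varepsilon^{-2-s_2}W.
$$
The function in brackets is nonnegative, and by Step 1 it dominates $\xi_S$ on $mS$. By (4.13), $e_J$ can be replaced by $c\sigma_J^{-2}$ at the cost of adding $C\ell^{-2-s}W$ on the right.

The sets $mS$ have bounded overlap, and each $S$ contributes to the left side at least
$$
c\big(\rho^{-2}+K^{-2}\varepsilon^{-4}\rho^2\big)\ge cK^{-2}\varepsilon^{-2-s}\rho^s .
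$$
Now sum over the triples, using $\theta^{1/5}\le CK^{-6}$, $\varepsilon^{s-s_2}\le K$ and $(\varepsilon/\ell)^{2+s}\le CLn^{-1/16}$. We obtain
$$
W_5\le CL^4K^2\big(K^{-5}+n^{-1/16}\big)W=o(W).\qquad∎
$$

#### 4.2.4 Conclusion

*Upper bound in (a).* Since all sides are at least $ch$, Lemmas 4.7 and 4.8 give $W\le CK^{33}+o(W)$. Hence $W\le Cn^{33\eta}$. As $\eta$ is arbitrary, this and (4.14) yield
$$
\sum_I\sigma_I^\delta\le n^{o(1)},\qquad\mathcal E\le n^{1/2+\delta/4+o(1)}.\tag{4.18}
$$
In particular $|\hat{\mathcal I}_n|\le n^{\delta/4+o(1)}$.

*Lower bound in (a).* Suppose that $|\hat{\mathcal I}_n|\le n^{\delta/4}K^{-200}$ along a subsequence. The occupied squares with $\rho\le hK^{60}$ then contribute $o(1)$ to $W$. By (4.16), the larger squares of types 3 and 4 contribute $o(1+W)$. Lemmas 4.7 and 4.8 now give
$$
W\le C,\qquad W_2+W_3+W_4+W_5\to0.\tag{4.19}
$$

We repeat the compactness argument of Lemma 4.7, this time without rescaling. Since $\mathcal E=o(n)$, clusters with $\sigma_I\ge t$ are eventually regular for each fixed $t>0$. Along a further subsequence their discs converge to disjoint discs contained in $\Omega$. The halos with $\sigma_I<t$ contain a proportion at most $Ct^{2-s}W$ of the observations. So, by (4.12) and $\mathcal E=o(n)$, the limiting discs form a complete packing of $\Omega$.

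As $\Omega$ is connected and is not a disc, one of the limiting discs has a boundary point $p\in\Omega$. Every neighbourhood of $p$ meets infinitely many of the discs. Otherwise an arc of that boundary would be covered by the closures of finitely many other discs, each of which touches it in at most one point. So the packing contains discs of arbitrarily small radius $r_0$ at a distance from $\partial\Omega$ that is bounded below.

Fix such a disc, and let $S_0$ be the square occupied by the corresponding cluster. Its side is comparable to $r_0$. We have $\kappa(S_0,S)\le Cr_0\rho_S$ for $S$ of type 1, and $\kappa(S_0,S)\le C\rho_S/r_0$ for every $S$, with $C$ independent of $r_0$. By Lemma 4.7 and (4.19),
$$
2^{-s}=\kappa(S_0,S_0)^s\le Cr_0^sW_1+Cr_0^{-s}(W_2+\dots+W_5)\le Cr_0^s+o(1).
$$
This is false for small $r_0$. Hence $|\hat{\mathcal I}_n|>n^{\delta/4-200\eta}$ for large $n$, and (a) follows.

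*Part (b).* By Lemma 4.5, $|I|\asymp n\sigma_I^2\ge c\sqrt n$. By (4.18), the $j$-th largest cluster has at most $n^{1+o(1)}j^{-2/\delta}$ elements, uniformly in $j$. So at most $n^{\delta/4-\varepsilon\delta/2+o(1)}$ clusters exceed $n^{1/2+\varepsilon}$, which is a vanishing proportion by (a). Summing over $j>n^\varepsilon$ and using $2/\delta>1$ gives the remaining claim.

*Part (c).* Consider the pairs $(I,i)$ with $i\in I\,\triangle\,\{j:x_j\in B_I\}$. The sum of $|\gamma_I(x_i)|$ over them equals $\sum_i\xi(x_i)\le\mathcal E$. So, for $0<t\le1$, at most $\mathcal E/t$ of them have $|\gamma_I(x_i)|>t$.

The set $\{|\gamma_I|\le t\}$ has area at most $4\pi\sigma_I^2t$. By (4.9) and $\sum_I\sigma_I^2\le C$, the other pairs number at most
$$
C\sum_I\big(n\sigma_I^2t+L\sqrt n\,\sigma_I\big)\le Cnt+CL\sqrt{n|\hat{\mathcal I}_n|}.
$$
Taking $t=n^{-1/4+\delta/8}$ and using (4.18) completes the proof. ∎
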